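\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}_{\nu,\rho}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{How many discretisation levels does adaptive regularisation need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jahn's discretisation-adaptive discrepancy principle obtains optimal rates under white noise by running the Landweber iteration on many discretisation levels. We determine how many levels are needed. We assume singular values $\sigma_j^2=j^{-q}$ with known $q>1$, discretisation along the singular vectors and i.i.d.\ noise coefficients. We allow every method that accesses the discretised operators through products with vectors, provided that the number of products is at most of the order of the optimal Landweber stopping index. Under Gaussian noise, adaptation to all optimal dimensions between $2\log D$ and $D$ takes $(1+o(1))\log\log D/\log\beta$ levels, where $\beta=(2q-1)/(q-1)$. In the worst case over noise with a finite moment of order $p\in(2,4]$, the base is $\beta=(pq/2-1)/(q-1)$. If only a finite variance is assumed, as in Jahn's work, the number of levels jumps to the order $\log D/\log\log D$. The lower bounds hold for randomised methods with adaptively chosen levels, and a multilevel Landweber method attains them.
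\end{abstract}

\section{Introduction}

Consider the problem of recovering $x^\dagger\in\ell^2$ from
\[
y^\delta=Kx^\dagger+\delta Z ,
\]
where the noise level $\delta>0$ is known. We fix $q>1$ and write $\mathcal K_q$ for the class of operators with $Kv_j=\sigma_ju_j$ and $\sigma_j^2=j^{-q}$, where $(u_j)$ and $(v_j)$ are arbitrary orthonormal bases of $\ell^2$. The noise is white: the coefficients $Z_j:=(Z,u_j)$ are i.i.d., and their law $\mu$ has mean zero and variance one. The solution lies in a H\"older source set
\[
\X:=\big\{(K^*K)^{\nu/2}\xi:\ \|\xi\|\le\rho\big\}
\]
with unknown $\nu,\rho>0$. Put
\begin{equation}\label{eq:mstar}
m_*=m_*(\nu,\rho):=(\rho/\delta)^{2/(q\nu+q+1)},\qquad r(m):=\delta m^{(q+1)/2}.
\end{equation}
Then $m_*$ is the optimal dimension, and $r(m_*)=\rho m_*^{-q\nu/2}$ is the minimax rate under Gaussian noise, see Cavalier \cite{Cav}. Let $P_m$ be the orthogonal projection onto the span of $u_1,\dots,u_m$. The Landweber iteration on level $m$ reads
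\begin{equation}\label{eq:lw}
x^\delta_{0,m}=0,\qquad x^\delta_{k+1,m}=x^\delta_{k,m}+(P_mK)^*\big(P_my^\delta-P_mKx^\delta_{k,m}\big).
\end{equation}
It attains the rate $r(m_*)$ for $m\asymp m_*$ and $k\asymp m_*^q$. One would like to have this accuracy, with this number of steps, without knowing $m_*$.

Blanchard, Hoffmann and Rei\ss{} \cite{BHR1,BHR2} analysed the discrepancy principle on a single level $D$. For spectral cut-off under Gaussian noise it adapts when $m_*\gtrsim\sqrt D$, and no stopping time of the residual filtration has a larger range \cite[Corollary 2.6]{BHR1}. Hucker and Rei\ss{} \cite{HR} treat conjugate gradients. Smoothed residuals were studied by Blanchard and Math\'e \cite{BM} and by Stankewitz \cite{Sta}, who showed that moderate smoothing enlarges the range of adaptation while strong smoothing spoils the rate. Nguyen and M\"ucke \cite{NM} combine several smoothing scales in a learning problem.

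Jahn \cite{Jahn}, building on \cite{Jahn1,Jahn2}, applies the discrepancy principle to \eqref{eq:lw} on every level $m$ and compares the stopping indices. This gives the rate $r(m_*)$ in probability, with no restriction of the type $m_*\gtrsim\sqrt D$ and with only a finite variance of the noise. The implementation in \cite{Jahn} uses the $\log_2D$ dyadic levels below the initial dimension $D$; see also Griebel and Jahn \cite{GJ}. It is natural to ask how many of these levels can be left out. The question is tied to a point left open in \cite{Jahn}, namely what lies between the fudge parameter $\tau=1$ of early stopping and the fixed $\tau>1$ of the multilevel rule.

We answer the question for the following class of algorithms. A \emph{method} knows $\delta$, $q$, $\mu$ and all coordinates of $y^\delta$ in the standard basis, but not the singular vectors. It learns about $K$ through calls. A \emph{call on level} $m\in\N$ returns one of
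\[
P_my^\delta,\qquad P_mz,\qquad P_mKz,\qquad (P_mK)^*z ,
\]
where $z\in\ell^2$. The type of the call, $m$ and $z$ may depend in any measurable way on the data, on earlier answers and on auxiliary randomness. The same applies to the decision to stop and to the output $x^\delta$. We denote by $N$ the number of calls and by $L$ the number of distinct levels among them. This class contains Landweber and conjugate gradient iterations on finitely many levels, with any rule for stopping or for selecting among computed iterates. It also contains block Krylov methods and randomised singular value decompositions.

We call a method \emph{$(C,\varepsilon)$-efficient} on $\X$ if
\begin{equation}\label{eq:eff}
\PP\big(\|x^\delta-x^\dagger\|\le Cr(m_*)\ \text{ and }\ N\le Cm_*^q\big)\ge1-\varepsilon
\quad\text{for all }K\in\mathcal K_q,\ x^\dagger\in\X .
\end{equation}
The number of levels needed for this depends on the order $p\in[2,4]$ of the available noise moment through
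\begin{equation}\label{eq:beta}
\beta:=\frac{pq/2-1}{q-1}.
\end{equation}
In \eqref{eq:mup} we define a symmetric law $\mu_p$ with a finite $p$-th moment; $\mu_4$ is the standard normal law. Two consequences of our main results can be stated at once. In the first the radius is unknown.

\begin{corollary}\label{cor1}
Fix $\nu>0$ and $p\in[2,4]$, and let $\mu=\mu_p$. Consider families of methods which, as $D\to\infty$, are $(C,o(1))$-efficient for some fixed $C$, uniformly over all $\X$ with $2\log D\le m_*\le D$. The necessary and sufficient worst-case number of levels is
\[
(1+o(1))\frac{\log\log D}{\log\beta}\quad\text{if }p>2,
\qquad\text{and of order}\quad\frac{\log D}{\log\log D}\quad\text{if }p=2 .
\]
\end{corollary}

Under the finite variance assumption of \cite{Jahn}, the number $\log_2D$ can therefore be reduced by a factor of order $\log\log D$ and by no more. Any moment of order $p>2$ permits an exponential reduction. In the second corollary the smoothness is unknown.

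\begin{corollary}\label{cor2}
Fix $\nu_0>0$ and $p\in[2,4]$, and let $\mu=\mu_p$. Let $L^*(\nu_1)$ be the least number of levels with which a family of methods can be $(C_\nu,o(1))$-efficient on $\mathcal X_{\nu,1}$ as $\delta\to0$, for each fixed $\nu\in[\nu_0,\nu_1]$ and some $C_\nu$. Then, as $\nu_1\to\infty$,
\[
L^*(\nu_1)=\log_\beta\nu_1+O(1)\quad\text{if }p>2,\qquad L^*(\nu_1)\asymp\nu_1\quad\text{if }p=2 .
\]
\end{corollary}

In particular, no bounded number of levels gives efficiency on all H\"older source sets, even under Gaussian noise. In both corollaries the upper bounds hold for every $\mu$ with a finite $p$-th moment. The lower bounds persist if $m_*^q$ in \eqref{eq:eff} is replaced by any fixed larger power of $m_*$.

The closest earlier result is the lower bound of \cite{BHR1}, which concerns one level, Gaussian noise and stopping times for spectral cut-off. We borrow from it the idea of hiding a signal in the fluctuations of the residual. Here the signal has to be hidden from all quantities that an arbitrary sequence of calls can produce. Section \ref{sec:main} contains the non-asymptotic theorems and the algorithms, and Section \ref{sec:proofs} the proofs.

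\section{Main results}\label{sec:main}

We begin with an informal explanation of \eqref{eq:beta}. Let $a<b$ be neighbouring levels. An adaptive method has to notice a component of $Kx^\dagger/\delta$ at an index $M\in(a,b)$ once its square is much larger than $M$. The squared norm of $(P_b-P_a)y^\delta/\delta$ fluctuates by about $b^{2/p}$, so it reveals the component if $M\ge b^{2/p}$. The squared norm of $K^*(P_b-P_a)y^\delta/\delta$, a smoothed residual in the sense of \cite{BM,Sta}, fluctuates by about $a^{2/p-q}$. It reveals the component if $M^{1-q}\ge a^{2/p-q}$. The two ranges cover $(a,b)$ exactly when $b\le a^\beta$. Our lower bound shows that $n$ further calls widen these ranges by at most a fixed power of $n$.

Let $\mu_p$ be the law of $SG$, where $G$ is standard normal and $S$ is independent of $G$. We take $S=1$ for $p=4$, and for $2\le p<4$
\begin{equation}\label{eq:mup}
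\PP(S=c_p2^k)=c_p'\,2^{-pk}k^{-2},\qquad k=1,2,\dots,
\end{equation}
with constants such that the probabilities sum to one and $\E S^2=1$. For $n,D\ge2$ we write
\[
T:=\frac{\log D}{\log n}.
\]

\begin{theorem}\label{th:lower}
Let $q>1$, $p\in[2,4]$, $\nu_0>0$ and $\mu=\mu_p$. There are $n_0$ and $C$, depending only on $p,q,\nu_0$, with the following property. Let $\delta>0$, $\varepsilon\in[0,1/3]$, $D\ge2$, and let $n\ge\max(n_0,\log D)$ be an integer. Assume that a method satisfies these two conditions.
\begin{enumerate}
\item[(i)] For each $m\in\{n,n^2,n^3,\dots\}$ with $m\le D$ there are $\nu\ge\nu_0$ and $\rho>0$ with $m_*(\nu,\rho)=m$ such that $\PP(\|x^\delta-x^\dagger\|>n\,r(m))\le\varepsilon$ for all $K\in\mathcal K_q$ and $x^\dagger\in\X$.
\item[(ii)] For $x^\dagger=0$ we have $\PP(N>n)\le\varepsilon$ for all $K\in\mathcal K_q$.
\end{enumerate}
Then, for $x^\dagger=0$,
\[
\sup_{K\in\mathcal K_q}\E L\ \ge\
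\begin{cases}
(1-3\varepsilon)\log_\beta T-C,&p>2,\\
(1-3\varepsilon)\,T/C-3,&p=2 .
\end{cases}
\]
\end{theorem}

Note that (i) allows the method to miss the rate by the factor $n$, and that (ii) restricts the cost only for the zero solution.

The matching method has two parts. Algorithm \ref{alg1} selects a dimension from an interval $[a,b]$, in the spirit of Lepski's method \cite{Lep}. It uses differences of Landweber residuals as band-pass filters, so that one level serves many dyadic frequency bands. We set $\tau^2:=2+16/(1-2^{1-q})$.

\begin{algorithm}[ht]
\caption{Landweber iteration on a thinned set of levels}\label{alg1}
\begin{algorithmic}[1]
\STATE Input: powers of two $2\le a<b$. Let $g$ be the least power of two with $g\ge a^{1-1/q}$.
\FOR{$\ell\in\{a,ag,ag^2,\dots\}$ with $\ell<b$}
\STATE Let $\mathrm{res}_\ell(k)$ be the squared residual norm after $k$ Landweber steps, started at $0$ with step size $\ell^q/2$, for the operator $(P_b-P_\ell)K$ and the data $(P_b-P_\ell)y^\delta$.
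\STATE For each power of two $m$ with $\ell\le m<\min(g\ell,b)$, put $k=\lceil(m/\ell)^q\rceil$ and mark $m$ if $\mathrm{res}_\ell(k)-\mathrm{res}_\ell(2k)>4\tau^2m\delta^2$.
\ENDFOR
\STATE Let $\hat m$ be twice the largest marked number, or $\hat m=a$ if none is marked.
\STATE Return $x^\delta_{k,\hat m}$ for the least $k$ with $\|P_{\hat m}Kx^\delta_{k,\hat m}-P_{\hat m}y^\delta\|\le2\sqrt{\hat m}\,\delta$.
\end{algorithmic}
\end{algorithm}

For $p>2$, Algorithm \ref{alg2} first finds an interval with $\log b/\log a=O(1)$, by means of the two statistics described above. Put $c_2:=p/(q-1)+p+1$ and
\begin{equation}\label{eq:grid}
\alpha_0:=\Big\lceil2+\frac{c_2}{\beta-1}\Big\rceil,\qquad
\gamma_i:=\frac{(q-2/p)\alpha_{i-1}-2}{q-1},\qquad
\alpha_i:=\Big\lfloor\frac p2(\gamma_i-2)\Big\rfloor .
\end{equation}
Let $m_i:=n^{\alpha_i}$ and $M_i:=n^{\gamma_i}$, and let $I\ge0$ be minimal with $m_I\ge D$.

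\begin{algorithm}[ht]
\caption{Screening on a doubly exponential grid}\label{alg2}
\begin{algorithmic}[1]
\STATE Compute $P_{m_i}y^\delta$ and $x^\delta_{1,m_i}=K^*P_{m_i}y^\delta$ for $i=0,\dots,I$. Their norms give the sums below.
\STATE Call $i\in\{1,\dots,I\}$ active if, for $w_j=1$ or for $w_j=(M_i/j)^q$,
\[
\sum_{m_{i-1}<j\le m_i}w_j\big((y^\delta,u_j)^2-\delta^2\big)>M_i\delta^2 .
\]
\STATE If no index is active, put $(a,b)=(n,m_0)$. Otherwise put $(a,b)=(n^{\lfloor\alpha_{i-1}/2\rfloor},m_i)$ for the largest active $i$.
\STATE Run Algorithm \ref{alg1} with input $(a,b)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let $q>1$ and $p\in[2,4]$, and let $\mu$ have a finite $p$-th moment. Let $n\ge2$ be a power of two with $\log D\le n\le D$. For $p>2$ use Algorithm \ref{alg2}. For $p=2$ use Algorithm \ref{alg1} with $(a,b)=(n,n^{\lfloor T\rfloor+1})$. Then there is $C=C(p,q)$ such that always
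\[
L\le\begin{cases}\log_\beta T+C,&p>2,\\ CT,&p=2.\end{cases}
\]
The method is $(C_\nu,\varepsilon_n)$-efficient on every $\X$ with $n\le m_*\le D$. Here $C_\nu$ depends only on $\nu,p,q$, and $(\varepsilon_n)$ is a null sequence depending only on $\mu,p,q$. For $p>2$ we have $\varepsilon_n=O(n^{1-p/2})$.
\end{theorem}

\subsection{Additional remarks}

For $p>2$ the two theorems match up to an additive constant. Indeed, for large $n$, any method with the efficiency guarantee of Theorem \ref{th:upper} satisfies (i) and (ii) with $\lceil n^{q+1}\rceil$ in place of $n$. This replacement changes $\log_\beta T$ by $O(1)$. Moreover $\varepsilon_n\log T=O(1)$, because $T\le n$.

Some restriction on the cost is needed in Theorem \ref{th:lower}. With unlimited calls on the single level $D$, a method can compute the singular value decomposition of $P_DK$ and then imitate all lower levels. The theorem shows that saving levels is always expensive: if $L$ stays bounded and $\varepsilon<1/3$ is fixed, then $n\ge D^c$ for some $c>0$. A power of $D$ is thus lost in the accuracy or in the cost for the zero solution.

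The test with $w_j=1$ in Algorithm \ref{alg2} is a discrepancy test on a block, with squared fudge parameter $1+M_i/(m_i-m_{i-1})$. Up to a bounded power of $n$, the excess over one is $m_i^{2/p-1}$. So the fudge parameter approaches one on the fine levels, at a speed set by the moments of the noise.

\section{Proofs}\label{sec:proofs}

We write $\TV$ for the total variation distance between the laws of two random vectors, and $\|\cdot\|_F$ for the Frobenius norm. We use two classical inequalities. By Markov's inequality for polynomials, a polynomial $f$ of degree at most $k$ satisfies
\begin{equation}\label{eq:markov}
\max_{[0,h]}|f'|\le\frac{2k^2}{h}\max_{[0,h]}|f| .
\end{equation}
By the inequality of von Bahr and Esseen \cite{vBE}, independent centred random variables $X_j$ satisfy
\begin{equation}\label{eq:vbe}
\E\Big|\sum_jX_j\Big|^{p/2}\le2\sum_j\E|X_j|^{p/2},\qquad 2\le p\le4 .
\end{equation}

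\subsection{Proof of Theorem \ref{th:lower}}

Throughout this subsection $n\ge\max(n_0,\log D)$ with $n_0$ sufficiently large, and $Z_j=S_jG_j$ with independent copies $(S_j,G_j)$ of $(S,G)$. We first reduce adaptive calls to a fixed family of quadratic forms. We then show that a large component of the signal hardly changes the joint law of these forms, unless a level lies near it.

Let $\Sigma$ be a finite diagonal matrix and $\zeta_0$ a random vector of matching size. Let $\zeta_1,\dots,\zeta_{2n}$ be independent standard Gaussian vectors, independent of $\zeta_0$. Put $\pi_l=0$ for $l\le n$ and $\pi_l=1$ for $l>n$. We denote by $\mathcal G(\zeta_0)$ the family of inner products
\[
(\zeta_l,\Sigma^k\zeta_{l'}),\qquad 0\le l\le l'\le2n,\quad 0\le k\le2n,\quad k\equiv\pi_l+\pi_{l'}\pmod 2 .
\]
The first lemma is a two-sided version, with a data vector, of the reduction to block Krylov methods by Chewi \textit{et al.} \cite{Chewi}. The proof uses the known device of generating a Haar matrix only where it is evaluated, see e.g.\ Lu \cite{Lu}.

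\begin{lemma}\label{lem:krylov}
Let $U,V$ be independent Haar distributed orthogonal matrices, independent of $\zeta_0$. A randomised procedure receives $U\zeta_0$, applies $U\Sigma V^\top$ or its transpose to at most $n$ adaptively chosen vectors, and accepts or rejects. Then the probability of acceptance equals $\E\Phi(\mathcal G(\zeta_0))$, for a measurable $[0,1]$-valued function $\Phi$ which does not depend on the law of $\zeta_0$.
\end{lemma}

\begin{proof}
We simulate $U$ by two growing orthonormal systems, an inner system $(a_i)$ and an outer system $(\bar a_i)$, which record the relations $Ua_i=\bar a_i$. Both are empty at the start, and they are extended by Gram--Schmidt steps.

Suppose that $U$ is to be applied to $z$. If $z\notin\operatorname{span}(a_i)$, we extend the inner system by $z$ and the outer system by a fresh standard Gaussian vector. Then we return $\sum_i(z,a_i)\bar a_i$. Suppose that $U^\top$ is to be applied to $\bar z$. If $\bar z\notin\operatorname{span}(\bar a_i)$, we extend the outer system by $\bar z$ and the inner system by the next unused vector among $\zeta_1,\dots,\zeta_n$. Then we return $\sum_i(\bar z,\bar a_i)a_i$. We treat $V$ in the same way, using $\zeta_{n+1},\dots,\zeta_{2n}$.

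Given $\zeta_0$ and the past steps, the true matrices $U$ and $V$ are independent and uniformly distributed subject to the recorded relations. A unit vector orthogonal to one system is therefore mapped to a uniformly distributed unit vector orthogonal to the other. Hence the simulation reproduces the law of everything the procedure sees.

Let $\omega$ collect the fresh Gaussian vectors and the randomness of the procedure. After $k$ products the following holds. Each inner vector of $U$ is a linear combination of the $\Sigma^i\zeta_l$ with $i\le k$ and $i+\pi_l$ even. Each inner vector of $V$ is such a combination with $i+\pi_l$ odd. The coefficients, the outer vectors and the answers are measurable functions of $(\mathcal G(\zeta_0),\omega)$. This follows by induction. Each product involves one multiplication by $\Sigma$, which raises $i$ by one and exchanges the two parities. Every other operation on inner vectors uses only inner products of two combinations of equal parity, and these are linear combinations of entries of $\mathcal G(\zeta_0)$. So the final decision is a function of $(\mathcal G(\zeta_0),\omega)$, and integration over $\omega$ gives $\Phi$.
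\end{proof}

The second lemma rests on the integration by parts argument of Malliavin calculus, see Nualart \cite{Nua}. We give the proof because we need polynomial dependence on the number of forms.

\begin{lemma}\label{lem:shift}
Let $G$ be a standard Gaussian vector. Let $Q_1,\dots,Q_R$ be symmetric matrices which are orthonormal in the Frobenius inner product and have operator norms at most $\kappa\le1/R$. Put $F:=((G,Q_iG))_{i\le R}$. Then for all $\Delta\in\R^R$
\[
\TV(F,F+\Delta)\le3R\kappa+10\sqrt R\,\|\Delta\| .
\]
\end{lemma}

\begin{proof}
Let $\Gamma_{ik}:=(Q_iG,Q_kG)$. Then $\E\Gamma=\mathrm{Id}$. Since $\|Q_iQ_k\|_F\le\kappa$, we have $\operatorname{Var}\Gamma_{ik}\le2\kappa^2$ and $\E\|\nabla\Gamma_{ik}\|^2\le4\kappa^2$, where $\nabla$ acts on $G$. The cut-off $\psi:=(1-2\|\Gamma-\mathrm{Id}\|_F)_+$ thus satisfies $\E(1-\psi)\le3R\kappa$.

Put $\omega:=\psi\,\Gamma^{-1}\Delta$, with $\omega=0$ where $\psi=0$. Where $\psi>0$ we have $\|\Gamma^{-1}\|\le2$. Hence $\|\omega\|\le2\|\Delta\|$, and $\omega$ is a Lipschitz function of $\Gamma$ with constant $8\|\Delta\|$ for the Frobenius norm. Consequently
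\[
\E\sum_i\|\nabla\omega_i\|^2\le(16R\kappa\|\Delta\|)^2 .
\]
The vector field $\eta:=\frac12\sum_i\omega_iQ_iG$ satisfies $(\nabla F_k,\eta)=(\Gamma\omega)_k=\psi\Delta_k$. It is locally Lipschitz, and it grows at most polynomially together with its derivative. Let $\phi:\R^R\to[0,1]$ be smooth with bounded derivative and let $s\in[0,1]$. Gaussian integration by parts gives
\[
\frac{d}{ds}\E\big[\psi\,\phi(F+s\Delta)\big]
=\E\big(\nabla[\phi(F+s\Delta)],\eta\big)
=\E\big[\phi(F+s\Delta)\big((G,\eta)-\operatorname{div}\eta\big)\big],
\]
and
\[
(G,\eta)-\operatorname{div}\eta=\frac12\sum_i\omega_i(F_i-\E F_i)-\frac12\sum_i(\nabla\omega_i,Q_iG).
\]
We have $\operatorname{Var}F_i=2$ and $\E\|Q_iG\|^2=1$. By the Cauchy--Schwarz inequality, the last expression has $L^1$-norm at most $(\sqrt2+8R\kappa)\sqrt R\|\Delta\|\le10\sqrt R\|\Delta\|$. We integrate over $s$, add $\E(1-\psi)$ to remove the cut-off, and take the supremum over $\phi$.
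\end{proof}

Next we select the noise coordinates whose fluctuations will cover the signal. For $p<4$ these are outliers. There must be so many of them that no polynomial of degree $2n$ can filter them out.

\begin{lemma}\label{lem:shell}
Let $a$ be an integer power of $n$ with $n^{22}\le a\le D$. There are $s=s(a)>0$ and $H=H(a)\ge n^{14}$ with
\[
W(a):=s^2\sqrt H\ge a^{2/p}n^{-22}
\]
and the following property. With probability at least $1-2n^{-11}$, the set $J(a):=\{j:\ a<j\le an^7,\ S_j=s\}$ satisfies
\begin{equation}\label{eq:norming}
\max_{[0,\sigma_a]}|f|^2\le\frac4H\sum_{j\in J(a)}f(\sigma_j)^2\quad\text{for all polynomials $f$ of degree at most $2n$.}
\end{equation}
\end{lemma}

\begin{proof}
Put $A:=an^{-4}\ge n^{18}$ and $H:=A\,\PP(S=s)/2$. For $p=4$ we take $s=1$, and the bounds on $H$ and $W(a)$ are clear. For $p<4$ we take $s=c_p2^k$, where $k$ is the largest integer with $2^{pk}\le An^{-17}$. Then $1\le k\le\log D\le n$. Therefore
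\[
H\ge\tfrac12c_p'n^{15}\ge n^{14},\qquad s^2\ge\tfrac14c_p^2(an^{-21})^{2/p}\ge a^{2/p}n^{-22}.
\]

For $l=1,\dots,n^3$ let $j_l:=a(n^3/l)^{2/q}\in[a,an^6]$. The interval $(j_l,j_l+A]$ contains $A$ integers and lies in $(a,an^7]$. On $[a,\infty)$ the derivative of $j\mapsto(a/j)^{q/2}$ is at most $q/(2a)$ in modulus, and $qA/(2a)\le n^{-3}$. So these integers satisfy
\[
\sigma_j\in\Lambda_l:=\big[(l-1)n^{-3}\sigma_a,\ ln^{-3}\sigma_a\big].
\]
By Chebyshev's inequality, the probability that fewer than $H$ of them belong to $J(a)$ is at most $2/H$. Hence, with probability at least $1-2n^{-11}$, every $\Lambda_l$ contains $\sigma_j$ for at least $H$ indices $j\in J(a)$.

Choose $\Lambda_l$ containing a maximiser of $|f|$ on $[0,\sigma_a]$. By \eqref{eq:markov} we have $|f|\ge(1-8/n)\max|f|\ge\frac12\max|f|$ on $\Lambda_l$. This proves \eqref{eq:norming}.
\end{proof}

\begin{proposition}\label{prop:hide}
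Let $a,M,b$ be integer powers of $n$ with $a\ge n^{22}$, $an^7<M\le b$ and $bn^7\le D$. Let $t\ge1$ satisfy
\begin{equation}\label{eq:hide}
t^2\le n^{-40}\min\big\{b^{2/p},\ (M/a)^qa^{2/p}\big\}.
\end{equation}
Put $B:=\{a+1,\dots,bn^7\}$, $\Sigma:=\operatorname{diag}(\sigma_j)_{j\in B}$ and $Z_B:=(Z_j)_{j\in B}$, and let $e_M$ be the unit vector with index $M$. Then
\[
\TV\big(\mathcal G(Z_B),\mathcal G(Z_B+te_M)\big)\le n^{-2}.
\]
\end{proposition}

\begin{proof}
The intervals $(a,an^7]$ and $(b,bn^7]$ are disjoint and do not contain $M$. We condition on the $S_j$ in these intervals. At the price of $4n^{-11}$ we may assume that \eqref{eq:norming} holds for $a$ and for $b$. Let $J:=J(a)\cup J(b)$ and $\zeta_0:=Z_B$. Let $G$ be the standard Gaussian vector formed by the $G_j$ and the coordinates $\zeta_{l,j}$, where $j\in J$ and $1\le l\le2n$.

For $l\le l'$ let $\mathcal P_{l,l'}$ be the space of polynomials of degree at most $2n$ with the parity of $\pi_l+\pi_{l'}$. Let $d\in\{0,1,2\}$ be the number of zeros among $l,l'$. For $f\in\mathcal P_{l,l'}$ define the symmetric matrix $Q$ by
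\[
(G,QG)=\sum_{j\in J}f(\sigma_j)\zeta_{l,j}\zeta_{l',j}.
\]
If $l=l'$, its nonzero entries are the numbers $S_j^df(\sigma_j)$ on the diagonal. If $l\ne l'$, each number $S_j^df(\sigma_j)/2$ appears in one symmetric pair of positions. The scale $S_j$ is constant on $J(a)$ and on $J(b)$. Applying \eqref{eq:norming} to each of the two sets, we find in both cases that $Q\neq0$ for $f\ne0$ and
\begin{equation}\label{eq:Q}
\|Q\|\le2n^{-7}\|Q\|_F,\qquad\sum_{j\in J}S_j^{2d}f(\sigma_j)^2\le2\|Q\|_F^2 .
\end{equation}
Matrices belonging to different pairs $(l,l')$ have disjoint supports. We can therefore choose a basis of each $\mathcal P_{l,l'}$ such that all the resulting matrices $Q_1,\dots,Q_R$ are orthonormal. Here $R\le(2n+1)(n+1)^2\le n^4$, so Lemma \ref{lem:shift} applies with $\kappa=2n^{-7}$.

In these bases $\mathcal G(Z_B)$ becomes $F+F'$, where $F$ is as in Lemma \ref{lem:shift} and $F'$ is the contribution of the indices $j\notin J$. Likewise $\mathcal G(Z_B+te_M)$ becomes $F+F'+\Delta$. The entry of $\Delta$ belonging to a basis polynomial $f\in\mathcal P_{l,l'}$ is
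\[
f(\sigma_M)(t^2+2tZ_M)\ \text{ if }d=2,\qquad f(\sigma_M)\,t\,\zeta_{l',M}\ \text{ if }d=1,\qquad 0\ \text{ if }d=0 .
\]
The pair $(F',\Delta)$ is independent of $G$.

It remains to bound $f(\sigma_M)$ for $d\in\{1,2\}$. We have $s^d\sqrt H\ge W^{d/2}$. So \eqref{eq:norming} and \eqref{eq:Q}, applied for $a$ and for $b$, give
\[
\max_{[0,\sigma_a]}|f|\le3W(a)^{-d/2},\qquad |f(0)|\le3W(b)^{-d/2}.
\]
For $d=1$ we apply \eqref{eq:markov} to $f$. For $d=2$ the polynomial $f$ is even, and we apply \eqref{eq:markov} in the variable $\sigma^2$. In both cases
\[
|f(\sigma_M)|\le3W(b)^{-d/2}+24n^2(a/M)^{qd/2}W(a)^{-d/2}.
\]
By \eqref{eq:hide} and Lemma \ref{lem:shell}, both $t^2/W(b)$ and $t^2(a/M)^q/W(a)$ are at most $n^{-18}$. Hence $t^d|f(\sigma_M)|\le27n^{-7}$, and therefore $\E\|\Delta\|\le27\sqrt{5R}\,n^{-7}$. We apply Lemma \ref{lem:shift} conditionally on $(F',\Delta)$ and average. The distance in question is at most
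\[
4n^{-11}+6n^{-3}+270\sqrt5\,n^{-3}\le n^{-2}.\qedhere
\]
\end{proof}

We now prove the theorem. Put $k_0:=\lceil4/(q\nu_0)\rceil$ and $c_0:=44+k_0(q+1)$, and define
\[
\bar\alpha_0:=22,\qquad
\bar\gamma_i:=\Big\lceil\frac{(q-2/p)\bar\alpha_{i-1}+c_0}{q-1}\Big\rceil+7,\qquad
\bar\alpha_i:=\Big\lceil\frac p2(\bar\gamma_i+c_0)\Big\rceil+7 .
\]
Then $\bar\gamma_i>\bar\alpha_{i-1}+7$ and $\bar\alpha_i-7\ge\bar\gamma_i+k_0$. Moreover $\bar\alpha_i\le\beta\bar\alpha_{i-1}+c_1$ for some $c_1=c_1(p,q,\nu_0)\ge22$. Let $\bar I$ be the number of $i\ge1$ with $\bar\alpha_i\le T$. Then $\bar I\le T\le n$ and
\begin{equation}\label{eq:count}
T<\bar\alpha_{\bar I+1}\le c_1\big(1+\beta+\dots+\beta^{\bar I+1}\big).
\end{equation}

Consider the disjoint blocks $B_i:=(n^{\bar\alpha_{i-1}},n^{\bar\alpha_i}]\cap\N$ for $1\le i\le\bar I$. Let $U$ and $V$ act by independent Haar matrices on each block and as the identity on all other coordinates. We draw $K$ at random, independently of $(Z_j)$, by setting $u_j=Ue_j$ and $v_j=Ve_j$. Write $\PP_0$ for the resulting law when $x^\dagger=0$. We claim that
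\begin{equation}\label{eq:claim}
\PP_0(\text{no level in $B_i$ is used})\le3\varepsilon+n^{-2},\qquad 1\le i\le\bar I .
\end{equation}

Fix $i$ and put
\[
a=n^{\bar\alpha_{i-1}},\qquad M=n^{\bar\gamma_i},\qquad b=n^{\bar\alpha_i-7},\qquad m=Mn^{k_0}\le D .
\]
Let $(\nu,\rho)$ be the parameters which (i) provides for $m$. Write $\PP_i$ for the law when $x^\dagger=n^2r(m)v_M$. This element lies in $\X$, because $\rho=r(m)m^{q\nu/2}$ and $(m/M)^{q\nu/2}\ge n^2$. Under $\PP_0$ the data on $B_i$ are $\delta UZ_{B_i}$. Under $\PP_i$ they are $\delta U(Z_{B_i}+te_M)$, where
\[
t^2=n^4m^{q+1}M^{-q}=Mn^{c_0-40}.
\]
The definitions of $\bar\alpha_i$ and $\bar\gamma_i$ give $Mn^{c_0}\le b^{2/p}$ and $Mn^{c_0}\le(M/a)^qa^{2/p}$. So \eqref{eq:hide} holds.

Let $\mathcal E$ be the event that the method stops after at most $n$ calls, uses no level in $B_i$, and returns $x^\delta$ with $\|x^\delta\|\le n\,r(m)$. The projection belonging to a level outside $B_i$ acts on $B_i$ as zero or as the identity. The parts of $U$, $V$ and $(Z_j)$ outside $B_i$ are independent of those on $B_i$, and the data outside $B_i$ are the same under both laws. We may thus treat them as auxiliary randomness. Then $\mathcal E$ is decided by a procedure of the kind considered in Lemma \ref{lem:krylov}. Proposition \ref{prop:hide} yields $\PP_0(\mathcal E)\le\PP_i(\mathcal E)+n^{-2}$.

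Under $\PP_i$ the error on $\mathcal E$ is at least $(n^2-n)r(m)>n\,r(m)$, so $\PP_i(\mathcal E)\le\varepsilon$ by (i). Since $0\in\X$, conditions (i) and (ii) also give
\[
\PP_0\big(\|x^\delta\|>n\,r(m)\big)\le\varepsilon,\qquad\PP_0(N>n)\le\varepsilon .
\]
These estimates prove \eqref{eq:claim}.

Summation over $i$ shows that the $\PP_0$-expectation of $L$ is at least $(1-3\varepsilon)\bar I-1$. The supremum over $K$ is at least this average. Finally, \eqref{eq:count} gives $\bar I\ge\log_\beta T-C$ if $p>2$. If $p=2$, then $\beta=1$ and it gives $\bar I\ge T/c_1-2$. \qed

\subsection{Proof of Theorem \ref{th:upper}}

Let $x^\dagger\in\X$ with $n\le m_*\le D$. We abbreviate $x_j=(x^\dagger,v_j)$, $y_j^\dagger=\sigma_jx_j$, $y_j^\delta=(y^\delta,u_j)$ and $r=r(m_*)$. By \eqref{eq:mstar} the source condition implies
\begin{equation}\label{eq:source}
\sum_j(j/m_*)^{q(\nu+1)}(y_j^\dagger)^2\le m_*\delta^2,\qquad\sum_{j>m_*}x_j^2\le r^2 .
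\end{equation}
With $c_\nu:=\max(1,\sup_{z>0}z^{\nu+1}e^{-z})$ it follows that
\begin{equation}\label{eq:qual}
\sum_je^{-hj^{-q}}(y_j^\dagger)^2\le c_\nu(m_*^q/h)^{\nu+1}m_*\delta^2\qquad\text{for all }h>0 .
\end{equation}
As in \cite{Jahn1}, we work on the event
\[
\Omega_n:=\Big\{\sum_{j\le m}Z_j^2\le2m\ \text{ for all }m\ge n\Big\}.
\]
The strong law of large numbers gives $\PP(\Omega_n)\to1$. The sample means of $Z_j^2-1$ form a reverse martingale. For $p>2$, Doob's inequality and \eqref{eq:vbe} therefore give $\PP(\Omega_n^c)=O(n^{1-p/2})$.

\begin{lemma}\label{lem:alg1}
Algorithm \ref{alg1} uses at most $\frac q{q-1}\frac{\log b}{\log a}+2$ levels. If
\begin{equation}\label{eq:ab}
n\le a\le m_*\qquad\text{and}\qquad\sum_{j>b}x_j^2\le10r^2,
\end{equation}
then on $\Omega_n$ its error is at most $Cr$, and it makes at most $C\big(m_*^q+a^{q-1}\frac{\log b}{\log a}\big)$ calls. Here $C=C(q,\nu)$.
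\end{lemma}

\begin{proof}
Since $a^{1-1/q}\le g\le a$, the number of values of $\ell$ is
\[
\Big\lceil\frac{\log(b/a)}{\log g}\Big\rceil\le\frac{\log b}{\log g}\le\frac q{q-1}\frac{\log b}{\log a}.
\]
The only other levels are $b$ and $\hat m$. Each $\ell$ requires $O(g^q)=O(a^{q-1})$ calls.

Every power of two $m\in[a,b)$ is tested. Its test statistic is $\sum_{\ell<j\le b}w_j(y_j^\delta)^2$, where
\[
w_j=e^{-z_j}(1-e^{-z_j}),\qquad z_j=-2k\log\big(1-\tfrac12(\ell/j)^q\big)\in\big[(m/j)^q,\ 4(m/j)^q\big].
\]
In particular $w_j\le\min(1,4(m/j)^q)$ and $w_j\le e^{-(m/j)^q}$. For $m<j\le2m$ we have $w_j\ge c:=e^{-4}(1-e^{-2^{-q}})$. On $\Omega_n$ a dyadic decomposition gives
\[
\sum_jw_jZ_j^2\le2m+\sum_{s\ge0}4\cdot2^{-sq}\cdot2^{s+2}m=\tau^2m .
\]

If $m$ is marked, the triangle inequality yields $\sum_jw_j(y_j^\dagger)^2>\tau^2m\delta^2$. Then \eqref{eq:qual} with $h=m^q$ forces $m\le c_\nu m_*$. As also $a\le m_*$, we obtain $\hat m\le2c_\nu m_*$.

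If $m$ is not marked, then $\sum_jw_j(y_j^\dagger)^2\le9\tau^2m\delta^2$, and so
\[
\sum_{m<j\le2m}x_j^2\le9\tau^2c^{-1}2^q\,r(m)^2 .
\]
We sum this over the powers of two $m$ with $\hat m\le m<\min(b,m_*)$. Together with \eqref{eq:source} and \eqref{eq:ab} this gives $\sum_{j>\hat m}x_j^2\le Cr^2$.

On $\Omega_n$ the stopping rule ensures $\|P_{\hat m}K(x^\delta-x^\dagger)\|\le(2+\sqrt2)\sqrt{\hat m}\,\delta$. The error in the first $\hat m$ components is therefore at most $4r(\hat m)\le Cr$. Since $x^\delta$ has no other components, the error bound follows.

To bound the length of the last iteration, let $k=\lceil3c_\nu m_*^q\rceil$. By \eqref{eq:qual} and the inequality $ze^{-z^q}\le1$ for $z>0$,
\[
\sum_{j\le\hat m}(1-\sigma_j^2)^{2k}(y_j^\dagger)^2
\le e^{-(m_*/\hat m)^q}\sum_je^{-kj^{-q}}(y_j^\dagger)^2
\le\frac{\hat m}{m_*}\cdot\frac{m_*\delta^2}3 .
\]
Because $3^{-1/2}+\sqrt2<2$, on $\Omega_n$ the iteration stops after at most $k$ steps.
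\end{proof}

Let $p=2$. Then $a=n$ and $b\ge D\ge m_*$, so \eqref{eq:ab} holds. Moreover $\log b/\log a\le2T\le3n$, and Lemma \ref{lem:alg1} proves the theorem.

Now let $p>2$. By \eqref{eq:grid} we have $\beta\alpha_{i-1}-c_2\le\alpha_i\le\beta\alpha_{i-1}$. The numbers $\alpha_i-c_2/(\beta-1)$ thus start at a value of at least $2$ and grow at least by the factor $\beta$. Hence the $\alpha_i$ increase strictly, and $I\le\log_\beta T+1=O(\log n)$. The screening uses $I+1$ levels and $2(I+1)$ calls. Its output always satisfies $a\ge n$ and $\log b/\log a\le\max(\alpha_0,3\beta)$. With Lemma \ref{lem:alg1} this proves the bound on $L$. It remains to verify \eqref{eq:ab} with probability $1-O(n^{-1})$.

Fix $i$ and one of the two weight sequences. All sums now run over $m_{i-1}<j\le m_i$. From \eqref{eq:grid} we get $m_i^{2/p}\le M_in^{-2}$ and $M_i^qm_{i-1}^{2/p-q}=M_in^{-2}$. So for both sequences
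\begin{equation}\label{eq:weights}
\Big(\sum w_j^{p/2}\Big)^{2/p}\le C(p,q)\,M_in^{-2},\qquad\max_jw_j\le M_in^{-2}m_{i-1}^{-1/2}.
\end{equation}
Let $\widehat Y$ be the test statistic and $Y:=\sum w_j(y_j^\dagger)^2$. Then
\[
\widehat Y-Y=\delta^2\sum w_j(Z_j^2-1)+2\delta\sum w_jy_j^\dagger Z_j .
\]
By \eqref{eq:vbe} and \eqref{eq:weights}, the first term exceeds $M_i\delta^2/4$ in modulus with probability $O(n^{-2})$. The second term has variance at most $4\delta^2Y\max_jw_j$. It exceeds $Y/2+M_i\delta^2/4$ in modulus with probability at most $8\max_jw_j/M_i\le8n^{-2}$. With probability $1-O(n^{-1})$, all $2I$ tests therefore satisfy
\[
|\widehat Y-Y|\le\tfrac12Y+\tfrac12M_i\delta^2 .
\]
We work on this event.

Suppose that $i$ is active. Then $Y>M_i\delta^2/3$ for one of the two sequences. If $m_*\le m_{i-1}$, then \eqref{eq:source} and \eqref{eq:weights} give $Y\le M_in^{-2}m_{i-1}^{-1/2}m_*\delta^2$, and hence $m_*\ge m_{i-1}^{1/2}$. This inequality is trivial if $m_*>m_{i-1}$. Thus $a\le m_*$ in all cases.

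Suppose that $i$ is not active. Then $Y\le3M_i\delta^2$ for both sequences. Put $m=\min(m_*,m_i)$. If $m\ge M_i$, we use $w_j=1$ and $j^q\le m^q$. If $m<M_i$, we use the other sequence and $j^q\le(M_i/j)^qm^{2q}M_i^{-q}$, together with $M_i^{1-q}\le m^{1-q}$. In either case
\[
\sum_{m_{i-1}<j\le m}x_j^2=\sum_{m_{i-1}<j\le m}j^q(y_j^\dagger)^2\le3\delta^2m^{q+1}.
\]
No block to the right of $b$ is active, and $m_I\ge m_*$. The $m_i$ are distinct powers of two. Summation over the blocks with $b\le m_{i-1}<m_*$ therefore gives $\sum_{b<j\le m_*}x_j^2\le9r^2$. With \eqref{eq:source} this proves \eqref{eq:ab}. \qed

\subsection{Proof of the corollaries}

We prove the lower bounds with $m_*^\theta$ in place of $m_*^q$ in \eqref{eq:eff}, for any fixed $\theta\ge q$.

\begin{proof}[Proof of Corollary \ref{cor1}]
For the upper bound we apply Theorem \ref{th:upper} with a power of two $n\in[\log D,2\log D]$. For the lower bound we take $n=\lceil(\log D)^{\theta+1}\rceil$. For large $D$, condition (i) of Theorem \ref{th:lower} holds with $\nu_0=\nu$ and $\varepsilon=o(1)$. So does condition (ii), because the source set with $m_*=2\log D$ contains $0$. For both choices of $n$ we have $T\asymp\log D/\log\log D$, and hence $\log T=(1+o(1))\log\log D$.
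\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Put $D=m_*(\nu_0,1)$ and $\vartheta=(q\nu_1+q+1)/(q\nu_0+q+1)$. For the upper bound let $n$ be the largest power of two not exceeding $m_*(\nu_1,1)$. Then $T\to\vartheta$ as $\delta\to0$, and Theorem \ref{th:upper} applies.

For the lower bound let $\delta\to0$ along values for which $n=m_*(\nu_1,1)^{\theta+1}$ is an integer. Then $T=\vartheta/(\theta+1)$. For each integer $1\le k\le T$, the equation $m_*(\nu,1)=n^k$ has a solution $\nu\in[\nu_0,\nu_1]$ which does not depend on $\delta$. Efficiency for these finitely many $\nu$ gives (i) with $\varepsilon\to0$, and efficiency for $\nu_1$ gives (ii). Since $\vartheta\asymp\nu_1$, the claim follows from Theorem \ref{th:lower}.
\end{proof}

\section{Concluding remarks}

The integral operator behind the test problem \texttt{deriv2} in \cite{Jahn} has singular values $(\pi j)^{-2}$. After rescaling it belongs to $\mathcal K_4$, so $\beta=7/3$ under Gaussian noise. Asymptotically, a level $m$ can then be followed by a level of about $m^{7/3}$, and no larger exponent is possible. Our additive constants are large, and we make no claim that the algorithms are faster at moderate dimensions.

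Like the theory in \cite{Jahn}, our results concern projections onto singular vectors. We have not determined the number of levels for discretisation by local averaging, for unknown singular values, or for $q\le1$. The base $\beta$ diverges as $q\downarrow1$ when $p>2$, which suggests a different answer for operators outside the Hilbert--Schmidt class.

\begin{thebibliography}{99}

\bibitem{vBE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36 (1965), 299--303.

\bibitem{BHR1} G. Blanchard, M. Hoffmann and M. Rei\ss. Early stopping for statistical inverse problems via truncated SVD estimation. \emph{Electron. J. Stat.} 12 (2018), 3204--3231.

\bibitem{BHR2} G. Blanchard, M. Hoffmann and M. Rei\ss. Optimal adaptation for early stopping in statistical inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.} 6 (2018), 1043--1075.

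\bibitem{BM} G. Blanchard and P. Math\'e. Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. \emph{Inverse Problems} 28 (2012), 115011.

\bibitem{Cav} L. Cavalier. Inverse problems in statistics. In \emph{Inverse Problems and High-Dimensional Estimation}, Springer, 2011, 3--96.

\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

\bibitem{GJ} M. Griebel and T. Jahn. Efficient solution of ill-posed integral equations through averaging. arXiv:2401.16250, 2024.

\bibitem{HR} L. Hucker and M. Rei\ss. Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001, 2024.

\bibitem{Jahn1} T. Jahn. Optimal convergence of the discrepancy principle for polynomially and exponentially ill-posed operators under white noise. arXiv:2104.06184, 2021.

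\bibitem{Jahn2} T. Jahn. A probabilistic oracle inequality and quantification of uncertainty of a modified discrepancy principle for statistical inverse problems. arXiv:2202.12596, 2022.

\bibitem{Jahn} T. Jahn. Discretisation-adaptive regularisation of statistical inverse problems. arXiv:2204.14037, 2022.

\bibitem{Lep} O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35 (1991), 454--466.

\bibitem{Lu} Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. \emph{IEEE Trans. Inform. Theory} 67 (2021).

\bibitem{NM} M. Nguyen and N. M\"ucke. A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017, 2026.

\bibitem{Nua} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Second edition, Springer, 2006.

\bibitem{Sta} B. Stankewitz. Smoothed residual stopping for statistical inverse problems via truncated SVD estimation. \emph{Electron. J. Stat.} 14 (2020), 3396--3428.

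\end{thebibliography}

\end{document}
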